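# On the divergence of the circumcentered–reflection method for inconsistent affine problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circumcentered–reflection method (CRM) converges linearly on affine subspaces of $\mathbb R^n$ with a common point. We show how badly it can behave without one. For every $m\ge13$ we construct $m$ rational linear subspaces such that, for almost all translations of them and almost all starting points, every circumcenter exists and the $k$-th iterate eventually has norm at least $\exp(cD^k)$, where $c>0$ and $D=\lfloor (m-5)/4\rfloor$. For any $m$ rational subspaces, the growth is almost everywhere at most $\exp(O(k(2m+1)^k))$, so $D$ is optimal up to a constant factor. Doubly exponential growth along a subsequence already occurs for two skew lines in $\mathbb R^3$, from almost every point of a certain plane. Moreover, small translations of one fixed family can make a block of coordinates follow any polynomial map of given dimension and degree.

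**Keywords:** reflection; circumcenter; inconsistent feasibility problem; Douglas–Rachford method.

## 1 Introduction

Let $U_i=L_i+p_i$, $i=1,\dots,m$, be affine subspaces of $\mathbb R^n$, with each $L_i$ linear. We regard $p=(p_1,\dots,p_m)\in\mathbb R^{mn}$ as the right-hand side of the problem
$$\text{Find } \bar x\in S:=U_1\cap\dots\cap U_m .$$
Arbitrarily small errors in $p$ may leave $S$ empty, so it matters what an algorithm does on such *inconsistent* problems.

Let $P_{U_i}$ be the orthogonal projection onto $U_i$ and $R_{U_i}:=2P_{U_i}-\operatorname{Id}$. Put $x^{(0)}:=x$ and $x^{(i)}:=R_{U_i}(x^{(i-1)})$. The circumcentered–reflection method of Behling, Bello Cruz and Santos [1, 2] moves from $x$ to the point $C(x)$ such that

**(a)** $C(x)\in W_x:=\operatorname{aff}\{x^{(0)},\dots,x^{(m)}\}$;

**(b)** $\|C(x)-x^{(i)}\|$ does not depend on $i$.

There is at most one such point. We call $x$ *regular* if $x^{(0)},\dots,x^{(m)}$ are affinely independent, in which case $C(x)$ exists. A CRM sequence is *regular* if all its terms are.

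For $S\ne\emptyset$, the main theorem of [1] gives linear convergence of $C^k(x)$ to $P_S(x)$, at the rate $r_A$ of an auxiliary averaged operator $A$. The theory now includes block versions [3], isometries of Hilbert space [4], and the sharp rate for two subspaces when the method starts in the second one [5]. These results all assume a common point. The Douglas–Rachford method needs none: for two affine subspaces, Bauschke and Moursi [6, Theorem 4.4] proved that its *shadows*, the projections of its iterates onto $U_1$, converge to a point of $U_1$ nearest to $U_2$. The cyclic variant is treated in [7]. The Outlook of [1] singles out the extension of CRM to inconsistent affine problems as a main task.

The closest negative results we know concern a single step. Bauschke, Ouyang and Wang [8] exhibit undefined and discontinuous circumcenter mappings, and Dizon, Hogan and Lindstrom [9] point out the numerical danger of nearly collinear reflections. We know of no earlier growth estimate for inconsistent CRM sequences.

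We prove that the extension fails in general, even in exact arithmetic and for regular sequences.

- For two skew lines at angle $\pi/4$, both shadows grow doubly exponentially along a subsequence, from almost every point of a certain plane (Theorem 3.1). Hence the theorem of [6] has no analogue for CRM.
- For explicit families of $m\ge13$ subspaces, doubly exponential divergence occurs for almost every $(p,x)$ (Theorem 3.3). This is our main result. Among rational families, the base of the inner exponential is optimal up to a constant factor (Theorem 3.5).
- For suitable families, small right-hand sides can impose any polynomial dynamics of bounded degree on a block of coordinates (Theorem 3.6).

Throughout, "almost every" refers to Lebesgue measure, and a subspace is *rational* if it is spanned by rational vectors.

Section 2 constructs subspaces on which a circumcenter step performs arithmetic. Section 3 contains the divergence analysis and a stable substitute for $C$. Open questions are collected in Section 4.

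## 2 On an auxiliary family of subspaces

We first rewrite condition (b).

**Lemma 2.1.** *Let $U_i=\{u: M_iu=h_i\}$, where $M_i$ has orthonormal rows. A point $x'$ is equidistant from $x^{(i-1)}$ and $x^{(i)}$ if and only if*
$$\langle M_ix'-h_i,\;M_ix^{(i-1)}-h_i\rangle=0. \tag{1}$$
*If $m=n$ and these $n$ equations have exactly one solution $x'$, then $x$ is regular and $C(x)=x'$.*

*Proof.* With $e_i:=M_ix^{(i-1)}-h_i$ we have $x^{(i-1)}-x^{(i)}=2M_i^{T}e_i$. The midpoint $u$ of the two points lies in $U_i$. Equidistance means $\langle x'-u,M_i^Te_i\rangle=0$, which is (1). If the square system has a unique solution, the vectors $M_i^Te_i$ form a basis, so $x$ is regular and $W_x=\mathbb R^n$. ∎

In particular, if $U_i$ is a hyperplane not containing $x^{(i-1)}$, then (1) says $x'\in U_i$. This fact underlies the one-step convergence for hyperplanes in [3]. The next example shows what a subspace of codimension two contributes.

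**Example 2.2.** In coordinates $(a,b,z)$ on $\mathbb R^3$, take
$$U_1=\{a=b,\ z=0\},\qquad U_2=\{a=\alpha,\ b=\beta\},\qquad U_3=\{a=0\},$$
with $|\alpha|>|\beta|>0$. Equations (1) read
$$\tfrac12(a'-b')(a-b)+z'z=0,\quad (a'-\alpha)(b-\alpha)+(b'-\beta)(a-\beta)=0,\quad a'(2\alpha-b)=0 .$$
If $z\ne0$, $a\ne\beta$ and $b\neq2\alpha$, their unique solution is
$$a'=0,\qquad b'=\beta+\frac{\alpha(b-\alpha)}{a-\beta},\qquad z'=\frac{b'(a-b)}{2z}.$$
Thus $b_{k+1}=\beta-(\alpha/\beta)(b_k-\alpha)$ for $k\ge1$. Each $b_k$ is a nonconstant affine function of $b_0$, so for almost every start it avoids $0$, $2\alpha$ and the fixed point of this recurrence. Hence almost every CRM sequence is regular, and $|b_k|$ grows like $|\alpha/\beta|^k$, however small $\alpha$ and $\beta$ are.

We now connect several such multiplications. Let $d,g\ge1$ and $m=n=4g+d+4$. Write points of $\mathbb R^n$ as
$$x=(v,z),\qquad v=(\xi,y,a,b,r,s),\qquad \xi,z\in\mathbb R^2,\quad y\in\mathbb R^d,\quad a,b,r,s\in\mathbb R^g .$$
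We call $j\in\{1,\dots,g\}$ a *gate*. A *wiring* consists of sets $J_1,\dots,J_d$ of gates and, for each gate, two linear functions
$$B_j\in\{0,\xi_1,a_1,\dots,a_{j-1}\},\qquad Y_j\in\{0,y_1,\dots,y_d\}.$$
The first $g+4$ subspaces are
$$\begin{aligned}
U_1&=\{\xi=\mu\},\qquad U_2=\{\xi=\mu+\delta\},\\
U_3&=\{a-\alpha=r-\rho,\ \ b-\beta=s-\sigma,\ \ \xi_1=\omega,\ \ z_1=\zeta_1\},\\
U_{3+j}&=\{a_j=\alpha_j,\ b_j=\beta_j\}\qquad(j=1,\dots,g),\\
U_{g+4}&=\{v=\tau,\ z_2=\zeta_2\}.
\end{aligned}$$
They are followed, in any fixed order, by the $3g+d$ hyperplanes
$$r_j=\gamma^r_j,\qquad b_j=B_j+\gamma^b_j,\qquad s_j=Y_j+\gamma^s_j,\qquad y_i=\sum_{j\in J_i}a_j+\gamma^y_i. \tag{2}$$

The parameters $\mu,\delta,\alpha,\beta,\rho,\sigma,\zeta,\gamma,\omega,\tau$ are the *offsets*. They are *admissible* if $\delta\ne0$ and $\gamma_j^r\ne\rho_j$ for all $j$. Zero offsets give rational linear subspaces $L_i$, and $\bigcap L_i=\{0\}$ because $L_3\cap L_{g+4}=\{0\}$.

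The equations defining each $U_i$ are independent, and their constant terms, taken together, are an invertible linear function of the offsets. So every family $\{L_i+p_i\}$ has the above form, and the map from $p$ to the offsets is linear and onto. A statement valid for almost all offsets is therefore valid for almost every $p$.

We write $v[k],\xi[k],\dots$ for the blocks of $C^k(x)$, and $\delta^\perp:=(-\delta_2,\delta_1)$.

**Lemma 2.3.** *Fix a wiring and admissible values of all offsets except $\omega$ and $\tau$. Let $x$ satisfy*
$$\xi=\mu+t(\delta+q\delta^\perp)\ \text{ with } t\notin\mathbb Z,\ q\ne0;\qquad r_j\ne\rho_j\ \text{ for all } j;\qquad z_1\ne\zeta_1,\ z_2\ne\zeta_2, \tag{3}$$
*as almost every $x$ does. Then, for almost every $(\omega,\tau)$:*

**(i)** *the CRM sequence from $x$ is regular;*

**(ii)** *$\xi[k]=\mu+(t+k)(\delta+q_k\delta^\perp)$, where $q_k=q$ for even $k$ and $q_k=-1/q$ for odd $k$;*

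**(iii)** *$C^k(x)$ satisfies (2) for all $k\ge1$;*

**(iv)** *for all $k\geq 0$ and all gates $j$,*
$$a_j[k+1]-\alpha_j=\frac{(b_j[k+1]-\beta_j)(s_j[k]-\sigma_j)}{\rho_j-r_j[k]}.$$

*Proof.* Conditions (ii)–(iv) determine a unique sequence $v[k]$ from $v[0]$. Indeed, the coordinates of $v[k+1]$ are obtained in the order $\xi,r,b_1,a_1,\dots,b_g,a_g,y,s$, and no denominator vanishes. This sequence does not depend on $\omega$, $\tau$ or $z$. We show by induction that CRM produces it.

Suppose the current iterate $(v,z)$ has $v=v[k]$ and satisfies (3), and let $t,q$ denote its own parameters. We examine equations (1) in the unknown $(v',z')$.

*The subspaces $U_1,U_2$.* The first reflection sends $\xi$ to $2\mu-\xi$. Writing $\xi'=\mu+t'\delta+e'\delta^\perp$, the two equations become
$$t(t'+qe')=0,\qquad (t'-1)(t+1)+tqe'=0 .$$
Their unique solution is $t'=t+1$, $e'=-(t+1)/q$, in agreement with (ii). Together, the two reflections add $2\delta$ to $\xi$ and change nothing else.

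*The gates.* The third reflection exchanges $a-\alpha$ with $r-\rho$, and $b-\beta$ with $s-\sigma$. The reflection in $U_{3+j}$ changes only $a_j$ and $b_j$. Hence the equation of $U_{3+j}$ is
$$(a_j'-\alpha_j)(r_j-\rho_j)+(b_j'-\beta_j)(s_j-\sigma_j)=0,$$
which is (iv).

*The hyperplanes.* Let $\tilde v$ be the $v$-block after $g+3$ reflections. It is affine in $\omega$ and independent of $\tau$. The point reflected in a given hyperplane has $v$-block $G(2\tau-\tilde v)$, where $G$ is an affine isometry independent of $(\omega,\tau)$. This point lies on the hyperplane only if a nonconstant affine function of $(\omega,\tau)$ vanishes. We exclude these values. The hyperplane equations then say exactly that $v'$ satisfies (2).

The equations considered so far do not contain $z'$, and their unique solution is $v'=v[k+1]$.

*The subspaces $U_3,U_{g+4}$.* With this $v'$, the two remaining equations are
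$$\begin{aligned}
(z_1'-\zeta_1)(z_1-\zeta_1)&=-(\xi_1'-\omega)(\xi_1+2\delta_1-\omega)-c_k,\\
(z_2'-\zeta_2)(z_2-\zeta_2)&=-\langle v'-\tau,\tilde v-\tau\rangle ,
\end{aligned}$$
where $c_k$ collects the terms in $a,b,r,s$ and is independent of $(\omega,\tau)$. They determine $z'$ uniquely. Both right-hand sides are nonzero polynomials in $(\omega,\tau)$, and we exclude their zeros. Then $z_1'\ne\zeta_1$ and $z_2'\ne\zeta_2$.

By Lemma 2.1, the current iterate is regular and its successor is $(v[k+1],z')$, which again satisfies (3). Over all $k$, we have excluded countably many null sets of $(\omega,\tau)$. ∎

## 3 Divergence analysis of the circumcentered–reflection method

We begin with two subspaces. Any two skew lines of $\mathbb R^3$ at angle $\pi/4$, however small their distance, are mapped by a similarity onto
$$U_1=\{(a,0,0):a\in\mathbb R\},\qquad U_2=\{(a,a,1):a\in\mathbb R\}, \tag{4}$$
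and CRM commutes with similarities.

**Theorem 3.1.** *Consider the lines (4). For almost every $(a,t)\in\mathbb R^2$, the CRM sequence from $x=(a,0,t)$ is regular, and there is $k_0$ such that*
$$\|P_{U_i}(C^{k_0+4l}(x))\|\ \ge\ (5/4)^{3^l}\qquad(i=1,2,\ \ l\ge0).$$
*This holds in particular for $x=(\frac1{10},0,\frac12)$, with $k_0=2$.*

*Proof.* The successive reflections of $(a,b,t)$ are $(a,-b,-t)$ and $(-b,a,2+t)$. For $x=(a,0,t)$ with $at\ne0$, the triangle is nondegenerate and lies in the plane where the first two coordinates sum to $a$. Its circumcenter is
$$C(x)=(u_-,u_+,0),\qquad u_\pm=\frac a2\pm\frac{1+t}{a}.$$
The next triangle has vertices $(u_-,\pm u_+,0)$ and $(-u_+,u_-,2)$, and is nondegenerate if $u_+\ne0$. Its circumcenter is $(u_--a\lambda,0,2\lambda)$, where equidistance gives
$$(2\lambda-1)(a^2+4)=u_-^2-u_+^2=-2(1+t).$$
Thus $C^2(x)=(a',0,t')$ with
$$a'=-\frac{4(1+t)}{a(a^2+4)},\qquad t'=1-\frac{2(1+t)}{a^2+4}. \tag{5}$$

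The map (5) is a diffeomorphism of $\{a\ne0,\,t\ne-1\}$ onto $\{a'\neq0,\,t'\ne1\}$: one recovers $a$ from $aa'=-2(1-t')$, and then $t$. So preimages of null sets are null. In particular, almost every orbit avoids the curves $a=0$, $u_+=0$ and $t\in\{0,\pm1\}$, and is regular.

Put $X=|a|/2$ and $w=(1-t)/2$. Iterating (5) gives
$$w_{j+1}=\frac{1-w_j}{2(1+X_j^2)},\qquad X_{j+1}=\frac{|w_{j+1}|}{X_j}. \tag{6}$$
If $w_j<0$, then $w_{j+1}>0$. If $w_j>1$, then $0<w_{j+2}<(w_j+1)/4<w_j/2$. Hence almost every orbit reaches $0<w<1$, and afterwards stays in the strip $0<w<\frac12$, $X>0$. Every orbit starting in this strip is regular. It suffices to prove the growth estimate for almost every start in the strip.

*For fixed $w_0$, at most one $X_0$ gives $X_j\ge\frac1{10}$ for all $j$.* Suppose there are two. Along both orbits $X_j=w_{j+1}/X_{j+1}\le5$. On the strip, (6) reverses the coordinatewise order, so the two orbits are comparable at every step. Let $(X,w)\le(\hat X,\hat w)$ be their positions at some step, with $\kappa=\hat X/X>1$. At the next step, the ratio of the larger first coordinate to the smaller is at least
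$$\kappa\,\frac{1+\kappa^2X^2}{1+X^2}\ \ge\ \kappa\,\frac{100+\kappa^2}{101}.$$
These ratios tend to infinity, yet they are at most $50$, a contradiction.

So almost every orbit has $X_j<\frac1{10}$ for some $j$. Then $w_{j+1}>\frac15$, and therefore
$$X_{j+1}>\frac1{5X_j},\qquad X_{j+2}<\frac{2}{5X_{j+1}^3}<50X_j^3 .$$
In particular $8X_{j+2}<(8X_j)^3$. By induction, $8X_{j+2l}<(4/5)^{3^l}$ and $X_{j+2l+1}>(5/4)^{3^l}$. The projections of $(a,0,t)$ onto the lines are $(a,0,0)$ and $(a/2,a/2,1)$, both of norm at least $X$. Thus $k_0=2j+2$ works. The explicit starting point has $X_0=\frac1{20}$ and $w_0=\frac14$. ∎

The starting points in Theorem 3.1 form a null subset of $\mathbb R^3$, and Example 2.2 needs $|\alpha|>|\beta|$. To remove both restrictions, we feed the drift in Lemma 2.3(ii) into a polynomial recurrence.

**Lemma 3.2.** *Let $f,h$ be real polynomials, where $f$ has degree $D\ge2$ and simple roots, and $\deg h\le D$. Suppose that $|\eta_k|\to\infty$, $\eta_k=O(k)$, and each $\varphi_k:=\eta_kf+h$ is nonconstant. For almost every $u_1\in\mathbb R$, the sequence $u_{k+1}=\varphi_k(u_k)$ satisfies*
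$$\lim_{k\to\infty} D^{-k}\log|u_k|\in(0,\infty).$$

*Proof.* Choose $R\ge2$ such that $|f(u)|/|u|^D$ is bounded away from zero for $|u|\ge R$. On $J=[-R,R]$, the function $|f|+|f'|$ has a positive minimum. Hence there is $K$ such that, for $k\ge K$,
$$|u|^D\le|\varphi_k(u)|\le k^2|u|^D\quad(u\notin J),\qquad |\varphi_k|+|\varphi_k'|\ge R+2D\quad\text{on } J .$$
If $u_k\notin J$ for some $k\ge K$, then from that index on, $D^{-k}\log|u_k|$ is positive and nondecreasing, with summable increments. This gives the conclusion.

For $k\ge K$, let $Z_k$ be the compact set of values of $u_k$ for which $u_l\in J$ for all $l\ge k$. Then $\varphi_k(Z_k)\subset Z_{k+1}\subset J$, so $|\varphi_k'|\ge2D$ on $Z_k$. Since $\varphi_k$ has at most $D$ monotone branches, the measures of these sets satisfy
$$2D\,|Z_k|\le\int_{Z_k}|\varphi_k'|\le D\,|Z_{k+1}| .$$
Thus $|Z_K|\le2^{-l}\cdot2R$ for every $l$, and $Z_K$ is null. So is its preimage under the nonconstant polynomial $\varphi_{K-1}\circ\dots\circ\varphi_1$. ∎

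**Theorem 3.3.** *Let $m\ge13$ and $D=\lfloor(m-5)/4\rfloor$. There are rational linear subspaces $L_1,\dots,L_m$ of $\mathbb R^m$, with intersection $\{0\}$, having the following property. For almost every $(p,x)$, the CRM sequence for $U_i=L_i+p_i$ is regular, and there is $c>0$ such that, for all large $k$,*
$$\|C^k(x)\|\ge\exp(cD^k)\qquad\text{and}\qquad \max_i\operatorname{dist}(C^k(x),U_i)\ge\exp(cD^k).$$

*Proof.* Take $g=D$ and $d=m-4D-4\in\{1,2,3,4\}$. Use the wiring
$$B_1=\xi_1,\qquad B_j=a_{j-1}\ \ (j\ge2),\qquad Y_j=y_1,\qquad J_1=\{D\},\qquad J_i=\emptyset\ \ (i\ge2).$$
Almost all offsets are admissible and make the numbers $\theta_j:=\sigma_j-\gamma_j^s$ distinct. Fix such offsets, leaving $(\omega,\tau)$ free. For $x$ satisfying (3), consider the sequence defined by (ii)–(iv) of Lemma 2.3, and put $u_k:=y_1[k]$.

For $k\ge1$, items (iii) and (iv) give
$$a_j[k+1]=\alpha_j+(b_j[k+1]-\beta_j)\,\frac{u_k-\theta_j}{\rho_j-\gamma_j^r}.$$
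Substituting successively for $j=1,\dots,D$, we obtain
$$u_{k+1}=\eta_kf(u_k)+h(u_k),\qquad \eta_k:=\xi_1[k+1],\qquad f(u):=\prod_{j=1}^D\frac{u-\theta_j}{\rho_j-\gamma_j^r},$$
where $h$ has degree at most $D$ and depends only on the fixed offsets.

By (ii), $\xi_1[k]=\mu_1+(t+k)(\delta_1-q_k\delta_2)$. For all but finitely many $q$, both values of $\delta_1-q_k\delta_2$ are nonzero. Then $|\eta_k|\to\infty$ and $\eta_k=O(k)$. After excluding countably many $t$, every $\eta_kf+h$ is nonconstant and $\xi_1[1]+\gamma_1^b\ne\beta_1$. Thus Lemma 3.2 applies for almost every initial block $\xi$, and yields a null set of exceptional values of $u_1$.

With the initial blocks $\xi$ and $r$ fixed, $u_1$ is a polynomial in the initial block $s$. Its coefficient of $s_1\cdots s_D$ is
$$\frac{\xi_1[1]+\gamma^b_1-\beta_1}{\prod_j(\rho_j-r_j)}\ne0 .$$
Preimages of null sets under nonconstant polynomials are null. Hence $D^{-k}\log|u_k|$ has a positive limit for almost every $x$.

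By Lemma 2.3 and Fubini's theorem, for almost all offsets and starting points the CRM sequence is regular and has $u_k$ as its $y_1$-coordinate. Finally, $\|C^k(x)\|\ge|u_k|$ and $\operatorname{dist}(C^k(x),U_{g+4})\ge|u_k|-\|\tau\|$. ∎

For $p=0$, CRM converges linearly on this family from every point, by [1]. If $p$ is instead Gaussian noise of any positive variance, then with probability one CRM diverges doubly exponentially from almost every point.

For the upper bound we use a standard sublevel set estimate, whose short proof we include.

**Lemma 3.4.** *Let $Q\ne0$ be a polynomial in $N$ variables with integer coefficients and degree at most $\ell$. For $0<\lambda<1$, the set $\{u\in[-R,R]^N:|Q(u)|<\lambda^\ell\}$ has measure at most $2\ell\lambda(2R)^{N-1}$.*

*Proof.* We use induction on $N$. For $N=0$ the set is empty. Let $Q$ have degree $j$ in $u_N$, with leading coefficient $Q_0(u_1,\dots,u_{N-1})$, so that $\deg Q_0\le\ell-j$. We have $|Q(u)|\ge\lambda^\ell$ whenever $|Q_0|\ge\lambda^{\ell-j}$ and $u_N$ is at distance at least $\lambda$ from the $j$ complex roots in the last variable. The first condition fails on a set of measure at most $2(\ell-j)\lambda(2R)^{N-1}$. Where it holds, the second fails on a set of measure at most $2j\lambda(2R)^{N-1}$. ∎

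**Theorem 3.5.** *Let $L_1,\dots,L_m$ be rational linear subspaces of $\mathbb R^n$. For almost every $(p,x)$, if the CRM sequence for $U_i=L_i+p_i$ is defined for all $k$, then*
$$\log(1+\|C^k(x)\|)=O\big(k(2m+1)^k\big).$$

*Proof.* Put $E=2m+1$. Each $x^{(i)}-x$ is a linear function of $(x,p)$ with rational coefficients. If $C(x)$ exists, choose $J$ such that $\{x^{(i)}-x\}_{i\in J}$ is a basis of $W_x-x$. As in [1], $C(x)=x+\sum_{j\in J}c_j(x^{(j)}-x)$, where
$$\sum_{j\in J}c_j\langle x^{(j)}-x,x^{(i)}-x\rangle=\tfrac12\|x^{(i)}-x\|^2\qquad(i\in J).$$
Cramer's rule gives $C(x)=\Phi_J(x,p)/\Delta_J(x,p)$, with $\Delta_J(x,p)\ne0$. Here $\Phi_J$ and $\Delta_J$ are homogeneous of degrees $2|J|+1$ and $2|J|$, and may be taken to have integer coefficients.

If an iterate equals $\Phi/\Delta$, the next one therefore equals
$$\frac{\Phi_J(\Phi,\Delta p)}{\Delta\cdot\Delta_J(\Phi,\Delta p)}$$
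for some $J$, with nonzero denominator. By induction, there is a list of at most $2^{mk}$ pairs $(\Phi,\Delta)$ of integer polynomials in $(x,p)$, of degree at most $E^k$, with the following property: whenever $C^k(x)$ exists, it equals $\Phi/\Delta$ for a listed pair with $\Delta(x,p)\ne0$. We discard pairs with $\Delta\equiv0$.

Let $H_k\ge1$ bound the sum of the absolute values of the coefficients of each scalar polynomial in the list. We can take $H_0=1$ and $H_{k+1}=KH_k^E$ for a constant $K$. Hence $\log H_k=O(E^k)$.

Fix a cube $[-R,R]^N$, with $N=n(m+1)$ and $R\ge1$, and put $\lambda_k=(2^{m+1}E)^{-k}$. By Lemma 3.4, the part of the cube where $|\Delta|<\lambda_k^{E^k}$ for some listed pair has measure at most $2^{1-k}(2R)^{N-1}$. By the Borel–Cantelli lemma, almost every $(x,p)$ in the cube lies in only finitely many of these sets. For such a point and all large $k$,
$$\|C^k(x)\|\le\sqrt n\,H_k\,(R/\lambda_k)^{E^k}=\exp\big(O(kE^k)\big).$$
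Countably many cubes cover $\mathbb R^N$. ∎

Consider the largest value that $\limsup_k(\log(1+\|C^k(x)\|))^{1/k}$ can reach on a set of $(p,x)$ of positive measure, in the sense of a supremum over rational families of $m\ge13$ subspaces. Theorems 3.3 and 3.5 place it between $\lfloor(m-5)/4\rfloor$ and $2m+1$.

The construction also produces behavior other than escape to infinity in the block $y$.

**Theorem 3.6.** *For all $d,D\ge1$ there are rational linear subspaces $L_1,\dots,L_m$ of some $\mathbb R^m$, with intersection $\{0\}$, and a block $y$ of $d$ coordinates, with the following property. For every polynomial map $F:\mathbb R^d\to\mathbb R^d$ of degree at most $D$, there are arbitrarily small $p$ such that, for $U_i=L_i+p_i$:*

**(i)** *for almost every $x$, the CRM sequence is regular and $y[k+1]=F(y[k])$ for all $k\ge1$;*

**(ii)** *for almost every $u\in\mathbb R^d$, some regular CRM sequence has $y[k]=F^k(u)$ for all $k\ge0$.*

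*Proof.* For each $i\in\{1,\dots,d\}$ and $\nu\in\{0,\dots,d\}^D$, take a chain of $D$ consecutive gates. Put $B_j=0$ at its first gate and $B_j=a_{j-1}$ at the others. At its $l$-th gate put $Y_j=y_{\nu_l}$ if $\nu_l\ge1$, and $Y_j=0$ otherwise. Let $J_i$ consist of the last gates of the chains $(i,\nu)$. This wiring does not depend on $F$.

Write $F_i(u)=\sum_\nu f_{i,\nu}u_{\nu_1}\cdots u_{\nu_D}$, with $u_0:=1$, and let $e(\nu)\le D$ count the zeros of $\nu$. Given $\varepsilon>0$, set

- $\delta=(\varepsilon,0)$, and $\rho_j=\varepsilon^2$ for all $j$;
- $\gamma^s_j=\varepsilon$ whenever $Y_j=0$;
- $\gamma^b_j=f_{i,\nu}\varepsilon^{2D-e(\nu)}$ at the first gate of the chain $(i,\nu)$.

All other offsets, except $\omega$ and $\tau$, are zero. These offsets are admissible and tend to zero with $\varepsilon$.

Let $V$ be the intersection of the hyperplanes (2). It is freely parametrized by $(\xi,a,z)$, so (3) holds almost everywhere in $V$ as well as in $\mathbb R^m$. By Fubini's theorem, we can choose $(\omega,\tau)$ of norm below $\varepsilon$ so that the conclusions of Lemma 2.3 hold for almost every $x\in\mathbb R^m$ and for almost every $x\in V$.

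If $C^k(x)\in V$, Lemma 2.3(iv) becomes $a_j[k+1]=b_j[k+1]\,s_j[k]/\varepsilon^2$. At the last gate of the chain $(i,\nu)$, the powers of $\varepsilon$ cancel and leave
$$a_j[k+1]=f_{i,\nu}\prod_{l:\,\nu_l\ge1}y_{\nu_l}[k].$$
Summing over $\nu$ gives $y[k+1]=F(y[k])$. This proves (i). For $x\in V$ the identity also holds at $k=0$. Since $y$ maps $V$ affinely onto $\mathbb R^d$, (ii) follows. ∎

The instability is not a price that must be paid for the rate in [1]. Suppose $\bigcap L_i=\{0\}$. The operator $A$ of [1] for the $L_i$ is a convex combination, with fixed weights $\lambda_0,\dots,\lambda_m$, of $x$ and its successive reflections in the $L_i$. By [1, Lemma 2.1(iv)], it satisfies $\|A(x)\|\le r_A\|x\|$ with $r_A<1$. Let $Z(x)$ be the center of the smallest ball containing $x^{(0)},\dots,x^{(m)}$.

**Proposition 3.7.** *If $\bigcap L_i=\{0\}$ and $\|p_i\|\le\varepsilon$ for all $i$, then*
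$$\|Z(x)\|^2\le(r_A\|x\|+2m\varepsilon)^2+8m\varepsilon(\|x\|+2m\varepsilon).$$
*Hence $Z^k(x)\to0$ with rate $r_A$ when $p=0$. In general, $\limsup_k\|Z^k(x)\|\le K\varepsilon$, where $K$ depends only on $m$ and $r_A$.*

*Proof.* Each $x^{(i)}$ is within $2m\varepsilon$ of its value for $p=0$, which has norm $\|x\|$. So $u:=\sum\lambda_ix^{(i)}$ satisfies $\|u\|\le r_A\|x\|+2m\varepsilon$, and the numbers $\|x^{(i)}\|^2$ differ by at most $8m\varepsilon(\|x\|+2m\varepsilon)$.

It is classical that $Z(x)$ is a convex combination $\sum\lambda_i^*x^{(i)}$ of the points on the boundary of the smallest ball. If $\varrho$ is its radius, then
$$\sum\lambda_i\|x^{(i)}\|^2-\|u\|^2\le\sum\lambda_i\|x^{(i)}-Z(x)\|^2\le\varrho^2=\sum\lambda_i^*\|x^{(i)}\|^2-\|Z(x)\|^2 .$$
This proves the inequality. Young's inequality then gives $\|Z(x)\|^2\le\frac{1+r_A^2}{2}\|x\|^2+K'\varepsilon^2$, with $K'$ depending only on $m$ and $r_A$. Iterating completes the proof. ∎

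## 4 Outlook

The hypothesis $S\ne\emptyset$ in [1] cannot be replaced by smallness of the inconsistency, even if one asks only for bounded iterates from almost all data. For convex sets, [1] suggests using $A$ wherever $C$ is undefined. That rule would not prevent the divergence found here, because our sequences are regular and never trigger it. A safeguard must also alter some circumcenters that do exist, as the one in Proposition 3.7 does.

Several questions remain. Our subspaces are specially designed, with $L_1=L_2$ in Section 2, and we make no claim about generic linear parts. We do not know the least $m$ for which doubly exponential divergence can hold for almost every $(p,x)$, nor whether two subspaces can have unbounded shadows from a set of starting points of positive measure. It would also be interesting to close the gap between $\lfloor(m-5)/4\rfloor$ and $2m+1$, and to remove rationality from Theorem 3.5.
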